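# Worst-Case Pure Exploration of Assignments without the Rank Factor

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries

### 1.1 Problems

There are $n$ base arms and a family $\mathcal M\subseteq 2^{[n]}$ of at least two super arms. A pull of arm $e$ returns an independent $N(w(e),1)$ reward. We call $w\in\mathbb R^n$ an *instance* if $w(M)=\sum_{e\in M}w(e)$ has a unique maximizer $M_*(w)\in\mathcal M$. Its *gap* $\Delta(w)$ is the difference between the weights of the best and second-best super arms.

**Definition 1** (Flow class). *Let $G$ be a loopless digraph with arc set $[n]$ and $q$ vertices. A flow class consists of all arc sets with a prescribed value of out-degree minus in-degree at each vertex. It is simple if no two vertices are joined by more than one arc.*

We delete arms that lie in all super arms or in none, and then delete isolated vertices. This does not change the problem, and it ensures $q\le 2n$.

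**Example 1.** *The three examples in Chen's note [1] are flow classes: top arms (parallel arcs), top arms of several bandits (parallel arcs in series), and bipartite perfect matchings. So are source–sink paths in an acyclic digraph.*

**Example 2** (Assignment). *For $m\ge2$, let $\mathcal A_m$ be the perfect matchings of $K_{m,m}$. This is a simple flow class with $n=m^2$.*

The upper bound of [1] charges every arm the square of the rank of a diff-set class. For $\mathcal A_m$ the rank is $2m$, which gives order $m^4/\Delta^2$ pulls in the worst case, up to logarithms. Theorem 3 of [1] shows that one long alternating cycle can indeed force order $m/\Delta^2$ pulls per edge of that cycle.

**Question.** *Can long cycles force a factor polynomial in the rank on most of the $m^2$ edges at once?*

They cannot. For gap $\Delta\le1$, a budget of $m^2\,\mathrm{polylog}(m)/\Delta^2$ adaptive pulls finds the best assignment with high probability, if computation is unrestricted. Non-adaptive sampling needs order $m^3/\Delta^2$. In the fixed-confidence limit $\delta\to0$, we find the exact worst-case constant for every $m$.

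### 1.2 Diff-Sets

Following [1], write $M'\ominus M=(M'\setminus M,\,M\setminus M')$. An arm belongs to this diff-set if it belongs to either part, and $w(M'\ominus M)=w(M')-w(M)$.

**Definition 2** (Residual graph). *For $M$ in a flow class, $G_M$ is obtained from $G$ by reversing the arcs of $M$. Given $w$, the cost of arc $e$ is $c(e)=w(e)$ if $e\in M$, and $c(e)=-w(e)$ otherwise.*

An arc set $M'$ is a super arm exactly when the arcs of $M'\ominus M$ have equal in-degree and out-degree at every vertex of $G_M$. They then split into arc-disjoint directed cycles, and
$$w(M)-w(M')=\sum_{e\in M'\ominus M}c(e).\tag{1}$$
Thus the signed cycles of $G$ form a diff-set class in the sense of [1], whose rank is the length of the longest cycle. If $M=M_*(w)$, every directed cycle of $G_M$ costs at least $\Delta(w)$.

### 1.3 Allocations and slacks

**Definition 3** (Worst-case hardness). *For an instance $w$, let $\rho(w)$ be the infimum of $\sum_e\tau(e)$ over positive vectors $\tau$ satisfying*
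$$\sum_{e\in M\ominus M_*}\frac1{\tau(e)}\le\big(w(M_*)-w(M)\big)^2\quad\text{for all }M\in\mathcal M.\tag{2}$$
*Define $\Lambda=\Lambda(\mathcal M)=\sup_w\Delta(w)^2\rho(w)$.*

The quantity $\rho$ is the instance lower bound of Chen, Gupta, Li, Qiao and Wang [3]. Taking $\tau$ constant shows that $\Lambda\le n^2$.

**Definition 4** (Slack). *A slack for an instance $v$ with optimum $M$ is a positive vector $s$ such that $\Delta(v)\sum_{e\in M'\ominus M}s(e)\le v(M)-v(M')$ for all $M'\in\mathcal M$.*

**Definition 5** (Close family). *A $k$-centre of $\mathcal F\subseteq\mathcal M$ is an instance $v$ with $M_*(v)\in\mathcal F$ and*
$$v(M_*(v))-v(M')\le k\,\Delta(v)\quad\text{for all }M'\in\mathcal F.$$
*A family is $k$-close if each of its nonempty subfamilies has a $k$-centre.*

For $k<1$, a $k$-close family has at most one member.

## 2 Algorithm and Main Results

### 2.1 Algorithm

**Input:** a flow class $\mathcal M$ and a budget $T$. The gap is not an input.

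Set $R=\lceil\log_2n\rceil$, $k_r=2^{R-1-r}$ and $\mathcal F_0=\mathcal M$. For $r=0,\dots,R-1$:

1. Choose a $k_r$-centre $v_r$ of $\mathcal F_r$, and let $M_r=M_*(v_r)$.
2. Choose the slack $s_r$ for $v_r$ that minimizes $\sum_e1/s_r(e)$.
3. Put $N_r=\frac{T}{4\Lambda}\big(\frac1R+\frac1{2k_r}\big)$. Pull each arm $e$ exactly $\lceil N_r/s_r(e)\rceil$ times. Let $\bar w_r$ be the empirical means of this round.
4. Let $\mathcal F_{r+1}$ consist of those $M\in\mathcal F_r$ that have a *witness*, meaning an instance $v$ with $M_*(v)=M$ and
$$\big|(\bar w_r-v)(M'\ominus M_r)\big|\le k_r\Delta(v)/8\quad\text{for all }M'\in\mathcal F_r.\tag{3}$$

Return the member of $\mathcal F_R$ as $\mathsf{Out}$. If any $\mathcal F_r$ is empty, return an arbitrary super arm. Lemma 6 shows that these steps are well defined.

### 2.2 Main results

**Theorem 1.** *Every simple flow class on $q$ vertices has $\Lambda\le q^2\sum_{j=1}^{q-1}1/j$. For assignments and every $m\ge2$,*
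$$\Lambda(\mathcal A_m)=h_m\,m^2,\qquad\text{where}\quad h_m=\min_{0<\alpha<1}\Big(\frac1\alpha+\sum_{j=1}^{m-1}\frac1{j-\alpha}\Big).$$

Comparison with the harmonic sum, and the choice $\alpha=1/2$, give $\ln m\le h_m\le\ln m+5$.

**Theorem 2.** *Let $\mathcal M$ be a flow class, $\ell=\ln(4n)$ and $T\ge3n\ell$. The algorithm makes at most $T$ pulls in at most $\lceil\log_2n\rceil$ rounds. On every instance with $T\Delta(w)^2\ge10^5\Lambda\ell^4$,*
$$\Pr[\mathsf{Out}\ne M_*]\le2\exp\Big(-\frac{T\Delta(w)^2}{1024\,\Lambda}\Big).$$

Substituting Theorem 1 into Theorem 2 gives the following.

**Corollary 1** (Fixed budget). *Let $0<\Delta\le1$ and $0<\delta<1/2$. On $\mathcal A_m$, a budget of*
$$O\Big(\frac{m^2\ln m}{\Delta^2}\Big(\ln\frac1\delta+\ln^4m\Big)\Big)$$
*gives error at most $\delta$ on every instance with gap at least $\Delta$. The same holds for every simple flow class, with $q$ in place of $m$.*

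For assignments and $\delta\le1/8$, this is optimal up to powers of $\ln m$ (Theorem 3).

An algorithm with a stopping rule is *$\delta$-correct* if it stops and returns $M_*$ with probability at least $1-\delta$ on every instance.

**Corollary 2** (Fixed confidence). *On $\mathcal A_m$, there are $\delta$-correct algorithms whose number of pulls $T_\delta$ satisfies, on every instance,*
$$\limsup_{\delta\to0}\frac{\mathbb E[T_\delta]}{\ln(1/\delta)}\le\frac{2h_mm^2}{\Delta(w)^2}.$$
*For each value of the gap, there is an instance on which no family of $\delta$-correct algorithms has a smaller $\liminf$.*

*Proof.* Define $T^*(w)$ by
$$\frac1{T^*(w)}=\max_\lambda\,\inf_{w'}\ \frac12\sum_e\lambda(e)\big(w(e)-w'(e)\big)^2,$$
where $\lambda$ is a probability vector and $w'$ is an instance with a different optimum. It is known that all $\delta$-correct algorithms have $\liminf\mathbb E[T_\delta]/\ln(1/\delta)\ge T^*(w)$, and that Track-and-Stop with C-tracking attains this limit at every $w$ ([5]; [6, Sections 3 and 4.3]). Projecting $w$ onto the half-spaces $w'(M)\ge w'(M_*)$ gives $T^*(w)=2\rho(w)$. Now apply Theorem 1, whose supremum is attained in Section 4.1. $\square$

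**Remark 1** (Earlier bounds). The guarantees of [1] and its published successor [2] reach order $m^4/\Delta^2$ on $\mathcal A_m$. The bound of [3] contains $\rho\ln|\mathcal M|$. The fixed-confidence and fixed-budget bounds of Katz-Samuels, Jain, Karnin and Jamieson [4] contain a squared Gaussian width. Section 5 shows that both terms are at least of order $m^3/\Delta^2$ on our extremal instance. So Corollary 1 does not follow from these results, even once $\Lambda$ is known.

**Remark 2** (Borrowed ideas). Rounds with optimized allocations follow [3, 4]. Lemma 1 uses Landau's inequality for tournament scores [7], and Lemma 2 is a form of region growing [8, 9]. Counting arcs by their length in a vertex order, with a circulant extremal example, appears in work on Eulerian digraphs [10]. Related arc lengths are used for maximum flow in [11].

**Remark 3** (Scope). Theorem 2 bounds pulls only: the algorithm stores exponentially large families, and it does not certify its output. Our bounds depend on the smallest gap and are not claimed to be optimal on each instance. Matchings in non-bipartite graphs are not covered.

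## 3 Proof of Main Results

### 3.1 Spreading the gap over the arcs

The first lemma distributes the cost of all cycles over their arcs simultaneously, so that few arcs receive a small share.

**Lemma 1.** *Suppose a loopless digraph on $q\ge2$ vertices has real arc costs, and every directed cycle costs at least $1$. There is a function $d$ on ordered pairs of vertices, with $d(x,x)=0$, such that:*

1. *The $d$-length of each directed cycle is at most its cost.*
2. *$d$ satisfies the triangle inequality. For $x\ne y$, we have $d(x,y)\ge1/q$ and $d(x,y)+d(y,x)=1$.*
3. *For every vertex $y$ and every $\alpha\in[0,1)$,*
$$\sum_{x\ne y}\frac1{q\,d(x,y)-\alpha}\le\sum_{j=1}^{q-1}\frac1{j-\alpha}.$$

*Proof.* Let $c(x,y)$ be the least cost of an arc from $x$ to $y$. Give missing arcs a cost so large that every cycle of the complete digraph costs at least $1$.

Process the arcs one at a time, lowering each cost until the arc lies on a cycle of cost exactly $1$. All cycles still cost at least $1$, so a cycle that reaches cost $1$ stays there. At the end every arc lies on such a cycle.

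Fix $x\ne y$. Take cycles of cost $1$ through $(x,y)$ and through $(y,x)$, and remove these two arcs. The two remaining paths form a nonempty closed walk of cost $2-c(x,y)-c(y,x)$, which must be at least $1$. The two-cycle on $x,y$ also costs at least $1$. Hence
$$c(x,y)+c(y,x)=1.\tag{4}$$

For distinct $z,x,y$, put $t(z,x,y)=c(z,x)+c(x,y)-c(z,y)$. By Eq. (4), this is the cost of a directed triangle minus $1$. Therefore
$$t(z,x,y)\ge0,\qquad t(z,x,y)+t(x,z,y)=1.\tag{5}$$

Set $c(x,x)=0$ and $p(x)=\frac1q\sum_zc(z,x)$, and define $d(x,y)=c(x,y)+p(x)-p(y)$. The potential $p$ cancels around cycles, which proves (1). For $x\ne y$,
$$q\,d(x,y)=1+\sum_{z\ne x,y}t(z,x,y).\tag{6}$$
Also $d(z,x)+d(x,y)-d(z,y)=t(z,x,y)$. Together with Eqs. (4)–(6), this proves (2).

For (3), list the values $q\,d(x,y)$, $x\neq y$, as $a_1\le\dots\le a_{q-1}$. Sum Eq. (6) over any $j$ vertices $x$. By Eq. (5), each pair of these vertices contributes $1$, so the sum is at least $j+\binom j2$. Thus $A_j=\sum_{i\le j}(a_i-i)\ge0$.

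Let $\gamma_i=(a_i-\alpha)^{-2}$ and $\gamma_q=0$. This sequence is nonincreasing. Convexity and summation by parts give
$$\sum_i\Big(\frac1{i-\alpha}-\frac1{a_i-\alpha}\Big)\ge\sum_i\gamma_i(a_i-i)=\sum_j(\gamma_j-\gamma_{j+1})A_j\ge0.\qquad\square$$

*Proof of the upper bounds in Theorem 1.* Scale $w$ so that $\Delta(w)=1$. Every $M$ then satisfies $w(M_*)-w(M)\le(w(M_*)-w(M))^2$.

**Case (1): simple flow classes.** Apply Lemma 1 to $G_{M_*}$, and give the residual arc $e=(x,y)$ the allocation $\tau(e)=1/d(x,y)$. Eq. (1) and Lemma 1(1) imply Eq. (2). Different arcs correspond to different ordered pairs, so Lemma 1(3) with $\alpha=0$ gives $\sum_e\tau(e)\le q^2\sum_{j<q}1/j$.

**Case (2): assignments.** Relabel so that $M_*=\{(i,i)\}$. On the complete digraph with vertex set $[m]$, let $i\to j$ cost $w(i,i)-w(i,j)$. Each directed cycle describes another assignment, so it costs at least $1$. Apply Lemma 1 with $q=m$, and for $\alpha\in(0,1)$ set
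$$\frac1{\tau(i,i)}=\frac\alpha m,\qquad\frac1{\tau(i,j)}=d(i,j)-\frac\alpha m>0\quad(i\ne j).$$
If $M$ corresponds to the permutation $\pi$, then
$$\sum_{e\in M\ominus M_*}\frac1{\tau(e)}=\sum_{i:\pi(i)\ne i}d(i,\pi(i))\le w(M_*)-w(M).$$
So Eq. (2) holds. By Lemma 1(3), $\sum_e\tau(e)\le m^2\big(\frac1\alpha+\sum_{j<m}\frac1{j-\alpha}\big)$. Minimizing over $\alpha$ gives $\Lambda(\mathcal A_m)\le h_mm^2$. $\square$

### 3.2 The size of a close family

A single instance can have exponentially many second-best super arms. In a close family, however, every subfamily has its own centre. We show that this limits the size of the family to $\exp(k\,\mathrm{polylog}\,n)$.

**Lemma 2.** *Let $U$ be a set of $a\ge2$ vertices, and let $d$ satisfy Lemma 1(2). Let $f$ be a nonnegative circulation on $U$, and put $\kappa=\sum_ef(e)d(e)$. Then $U$ splits into two parts of size at most $3a/4$, with total flow at most $12\kappa\ln(2a)$ between them.*

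*Proof.* If $\kappa=0$, then $f=0$ and we split $U$ as evenly as possible. Otherwise let $\beta=2\ln(2a)$ and
$$\mu(x)=\frac\kappa a+\sum_{e\ni x}f(e)d(e),\qquad\text{so that }\mu(U)=3\kappa.$$
Let $\partial(S)$ be the flow leaving $S$, which equals the flow entering $S$. Starting from $S=\emptyset$, we enlarge $S$ while keeping $\partial(S)\le\beta\mu(S)$.

Suppose $|S|<a/4$. Put $W=U\setminus S$ and choose $z\in W$. The sets $\{x\in W:d(z,x)<1/2\}$ and $\{x\in W:d(x,z)<1/2\}$ meet only at $z$. One of them therefore has size at most $(|W|+1)/2$. Reversing all directions changes neither $\partial$ nor $\mu$, so assume it is the first.

For $0\le t<1/2$, let $B_t=\{x\in W:d(z,x)\le t\}$, and let $g(t)$ be the flow from $B_t$ to $W\setminus B_t$. By the triangle inequality, arc $e$ contributes to $g$ on an interval of length at most $d(e)$. Hence
$$V(t):=\frac\kappa a+\int_0^tg\ \le\ \min\Big\{\mu(B_t),\ \frac\kappa a+\kappa\Big\}.$$

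If $g(t)>\beta\mu(B_t)$ for all $t<1/2$, then $V'\ge\beta V$ almost everywhere. This gives $V(1/2)\ge e^{\beta/2}\kappa/a=2\kappa$, a contradiction. So some $t$ has $g(t)\le\beta\mu(B_t)$. Since $\partial(S\cup B_t)\le\partial(S)+g(t)$, we may add $B_t$ to $S$.

Stop when $|S|\ge a/4$. If the previous size was $b\le(a-1)/4$, the final size is at most $(a+b+1)/2$. This is at most $3a/4$ for $a\ge3$, and also for $a=2$, where $b=0$. The flow across the cut in both directions is $2\partial(S)\le6\beta\kappa$. $\square$

**Lemma 3.** *In a flow class, every $k$-close family with $k\ge1$ has at most $\exp(100k\ell^3)$ members.*

*Proof.* Let $\mathcal F$ be nonempty and $k$-close. We maintain a nonempty subfamily $\mathcal F'$ and a partition of the vertices, such that all members of $\mathcal F'$ agree on every arc between different blocks. Initially $\mathcal F'=\mathcal F$ and there is one block.

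To perform a step, take a $k$-centre $v$ of $\mathcal F'$, scaled to have gap $1$, and put $M=M_*(v)$. Apply Lemma 1 to $G_M$ to obtain $d$. Let $f(e)$ be the fraction of $M'\in\mathcal F'$ with $e\in M'\ominus M$.

Then $f$ is a circulation in $G_M$. It vanishes between blocks, so it is also a circulation within each block. By Lemma 1(1) and Eq. (1),
$$\sum_ef(e)d(e)\le\frac1{|\mathcal F'|}\sum_{M'\in\mathcal F'}\big(v(M)-v(M')\big)\le k.$$

Split every non-singleton block by Lemma 2. Since $2q\le4n$, the set $X$ of newly separated arcs has $f(X)\le12k\ell$. By Markov's inequality, at least half of the members of $\mathcal F'$ differ from $M$ on at most $24k\ell$ arcs of $X$.

There are at most $(n+1)^{24k\ell}\le e^{24k\ell^2}$ such patterns of differences. Keep only the members with the most frequent one. This restores the invariant and shrinks $\mathcal F'$ by a factor of at most $2e^{24k\ell^2}$.

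After $\lceil\log_{4/3}q\rceil\le4\ell$ steps all blocks are singletons, so $|\mathcal F'|=1$. Therefore
$$\ln|\mathcal F|\le4\ell\,(\ln2+24k\ell^2)\le100k\ell^3.\qquad\square$$

### 3.3 Analysis of the algorithm

**Lemma 4.** *Let $w$ have gap $1$. Put nonnegative masses $\lambda_M$, with total $\nu>0$, on super arms satisfying $w(M_*)-w(M)=1$. Let $f(e)$ be the total mass of those $M$ with $e\in M\ominus M_*$. Then $\rho(w)\ge\big(\sum_e\sqrt{f(e)}\big)^2/\nu$.*

*Proof.* Summing Eq. (2) with these masses gives $\sum_ef(e)/\tau(e)\le\nu$. Apply the Cauchy–Schwarz inequality. $\square$

**Lemma 5.** *Every instance has a slack minimizing $\sum_e1/s(e)$, and the minimum is at most $\Lambda$.*

*Proof.* Scale the instance to have gap $1$, and let $M$ and $c$ be its optimum and costs. Let $D$ range over the arm sets of the diff-sets $M'\ominus M$ with $M'\ne M$. The slack constraints are $s(D)\le c(D)$, where both sides are sums over $D$.

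These constraints are feasible and bound every coordinate from above. The objective diverges when a coordinate tends to zero. Hence a minimizer $s$ exists. Call its value $A$, and put $f(e)=s(e)^{-2}$.

The Karush–Kuhn–Tucker conditions give $\lambda_D\ge0$ with $f=\sum_D\lambda_D\mathbf 1_D$, and with $s(D)=c(D)$ whenever $\lambda_D>0$. Thus
$$A=\langle f,s\rangle=\sum_D\lambda_Dc(D)=\langle f,c\rangle.$$

Now minimize $\langle f,c'\rangle$ over $c'\in\mathbb R^n$ subject to $c'(D)\ge1$ for all $D$. The vector $c$ is feasible, and $\lambda$ is feasible for the dual. So the optimal value $\nu$ satisfies $0<\nu\le A$.

By duality, $f=\sum_D\lambda'_D\mathbf 1_D$ for masses $\lambda'$ of total $\nu$, supported on sets with $c'(D)=1$ for an optimal $c'$. This $c'$ is the cost vector of an instance $w'$ with optimum $M$ and gap $1$. Lemma 4 gives $\Lambda\ge\rho(w')\ge A^2/\nu\ge A$. $\square$

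**Lemma 6.** *Whatever rewards are observed, $\mathcal F_r$ is $k_r$-close for $0\le r\le R$. In particular $|\mathcal F_R|\le1$.*

*Proof.* For any $M$, let $v$ equal $1$ on $M$ and $-1$ elsewhere. For $M'\ne M$, we have $v(M)-v(M')=|M'\ominus M|\in[2,n]$. So $\mathcal M$ is $(n/2)$-close, and $k_0\ge n/2$.

Next take a nonempty $\mathcal F'\subseteq\mathcal F_{r+1}$, and fix a witness for each member. Let $M$ be the member whose witness $v$ has the largest gap. Let $M'\in\mathcal F'$ have witness $v'$. Then
$$v(M\ominus M')\le\bar w_r(M\ominus M')+\frac{k_r\Delta(v)}4\le v'(M\ominus M')+\frac{k_r\big(\Delta(v)+\Delta(v')\big)}4\le\frac{k_r}2\Delta(v).$$
The first two inequalities each use Eq. (3) at both $M$ and $M'$. The last uses the optimality of $M'$ under $v'$ and $\Delta(v')\le\Delta(v)$. So $v$ is a $k_{r+1}$-centre of $\mathcal F'$. Finally, $k_R=1/2$. $\square$

*Proof of Theorem 2.* We have $R\le3\ell/2$ and $\sum_{r<R}1/(2k_r)<1$. By Lemma 5, the number of pulls is at most
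$$\sum_{r<R}(n+N_r\Lambda)\le nR+T/2\le T.$$

Write $\Delta=\Delta(w)$. Condition on the history before round $r$, and suppose $M_*\in\mathcal F_r$. For each $M'\in\mathcal F_r$, the error $(\bar w_r-w)(M'\ominus M_r)$ is a centred Gaussian. Its variance is at most
$$\frac1{N_r}\sum_{e\in M'\ominus M_r}s_r(e)\le\frac{k_r}{N_r},$$
because $s_r$ is a slack for the $k_r$-centre $v_r$.

If all these errors have absolute value at most $k_r\Delta/8$, then $w$ itself is a witness for $M_*$. By Lemmas 3 and 6 and a union bound, $M_*$ is discarded in this round with probability at most
$$2\exp\Big(100k_r\ell^3-\frac{k_rN_r\Delta^2}{128}\Big)=2\exp\Big(100k_r\ell^3-\frac{k_rT\Delta^2}{512\Lambda R}-\frac{T\Delta^2}{1024\Lambda}\Big).$$

The assumption on $T$ gives $T\Delta^2/(512\Lambda R)\ge130\ell^3$. The probability is therefore at most $2e^{-k_r}\exp(-T\Delta^2/(1024\Lambda))$. Sum over the rounds, using $\sum_{r<R}e^{-k_r}<1$. If $M_*$ is never discarded, Lemma 6 gives $\mathcal F_R=\{M_*\}$. $\square$

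## 4 Lower Bounds

### 4.1 The hardest assignment instance

**Definition 6** (Circular instance). *Index the rows and columns of $K_{m,m}$ by $\mathbb Z_m$, and set $w^\circ(i,i+j)=-j/m$ for $0\le j<m$. We call $(i,i+j)$ a step of length $j$.*

The step lengths of a permutation sum to a multiple of $m$. So the identity is optimal and $\Delta(w^\circ)=1$. Every cycle whose steps sum to $m$ gives a second-best assignment.

*Proof of the lower bound in Theorem 1.* Let $\alpha$ be the minimizer defining $h_m$, and put $f_j=(j-\alpha)^{-2}$. The first-order condition is
$$\sum_{j=1}^{m-1}f_j=\alpha^{-2}.\tag{7}$$
The objective is strictly convex. Its derivative is nonnegative at $1/2$, and at $1/3$ it is at most $-9+\frac94\cdot\frac{\pi^2}6<0$. Hence $1/3<\alpha\le1/2$ and $f_1>2$.

We apply Lemma 4 with masses that put load $f_j$ on each step of length $j\geq1$. For $2\le j<m$, write $m=a_jj+r_j$ with $0\le r_j<j$. For each starting point in $\mathbb Z_m$, give mass $f_j/a_j$ to the cycle that takes $a_j$ steps of length $j$ and then $r_j$ steps of length $1$. Masses add if a cycle occurs more than once.

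Each step of length $j\ge2$ now has load $f_j$. Each step of length $1$ has load
$$\sum_{j=2}^{m-1}\frac{f_jr_j}{a_j}\le\sum_{j=2}^{m-1}\frac{2j(j-1)}{m\,(j-1/2)^2}<2<f_1,$$
where we used $a_j\ge m/(2j)$. Put the remaining mass on the cycle of $m$ unit steps, so that this load becomes $f_1$.

A diff-set containing $(i,i)$ contains exactly one other edge of row $i$. By Eq. (7), each diagonal edge therefore has load $\alpha^{-2}$. It follows that $\sum_e\sqrt{f(e)}=mh_m$.

The steps of every cycle used sum to $m$, so the total mass is
$$\nu=\sum_jjf_j=\sum_j\frac1{j-\alpha}+\alpha\sum_jf_j=h_m.$$
Lemma 4 gives $\rho(w^\circ)\ge h_mm^2$, which matches the upper bound. $\square$

### 4.2 Fixed budget

**Theorem 3.** *For every $\Delta>0$ and every algorithm for $\mathcal A_m$ with budget $T$, some instance with gap $\Delta$ has error probability at least $\frac14\exp(-T\Delta^2/(2m^2))$.*

*Proof.* We use the standard two-point argument. Take a Hamiltonian cycle $C$ of $K_{m,m}$, and split it into perfect matchings $M_+$ and $M_-$. Let $w_\pm$ equal $\Delta/(2m)$ on $M_\pm$, equal $-\Delta/(2m)$ on $M_\mp$, and equal $-2\Delta$ off $C$. Then $w_\pm$ has optimum $M_\pm$ and gap $\Delta$.

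The two instances differ only on $C$, by $\Delta/m$ per edge. If $T_C$ counts the pulls on $C$, the divergence between the two laws of the history is
$$\mathrm{KL}=\frac{\Delta^2}{2m^2}\,\mathbb E_+[T_C].\tag{8}$$
By the Bretagnolle–Huber inequality [12, Theorem 14.2], the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. Now use $T_C\le T$. $\square$

## 5 Benchmark: non-adaptive sampling and earlier bounds

An algorithm is *non-adaptive* if it chooses all its pulls, possibly at random, before seeing any reward. Uniform sampling is an example.

**Theorem 4.** *For every $\Delta>0$ and every non-adaptive algorithm for $\mathcal A_m$ with budget $T$, some instance with gap $\Delta$ has error probability at least $\frac14\exp(-T\Delta^2/m^3)$.*

*Proof.* The expected pull counts do not depend on the instance. A uniformly random Hamiltonian cycle contains each edge with probability $2/m$, so some $C$ has $\mathbb E[T_C]\le2T/m$. Use this cycle in Eq. (8). $\square$

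Together with Corollary 1, this shows that adaptivity saves a factor $m/\mathrm{polylog}(m)$ even in the worst case.

It remains to justify Remark 1, which we do on $w^\circ$. Every edge lies in a diff-set of gap $1$, so the bounds of [1, 2] contain the factor $(2m)^2m^2$. The term in [3] is $\rho(w^\circ)\ln m!=\Theta(m^3\ln^2m)$. The term in [4] is
$$\gamma^*=\inf_\lambda\Big(\mathbb E\max_{M\ne M_*}\frac{\xi(M_*\ominus M)}{w(M_*)-w(M)}\Big)^2,$$
where $\lambda$ is a positive probability vector and the $\xi(e)\sim N(0,1/\lambda(e))$ are independent.

**Lemma 7.** *For $m\ge4$, the circular instance has $\gamma^*\ge\lfloor m/2\rfloor^3/(2\pi)$.*

*Proof.* Put $u=\lfloor m/2\rfloor$. Consider the cycles that visit, in increasing order, all even vertices of $\{0,\dots,m-1\}$ and any subset of the odd ones. Each has gap $1$.

Maximizing over these cycles amounts to $u$ separate binary choices. For centred jointly Gaussian $X,Y$, we have $\mathbb E\max(X,Y)=\sqrt{\mathrm{Var}(X-Y)/(2\pi)}$. In choice $i$, exactly one option uses the edge $(2i,2i+2)$. The expected maximum is therefore at least
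$$\frac1{\sqrt{2\pi}}\sum_{i=0}^{u-1}\lambda(2i,2i+2)^{-1/2}\ge\frac{u^{3/2}}{\sqrt{2\pi}},$$
where the inequality follows from convexity and $\sum_e\lambda(e)=1$. $\square$
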